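# Sharp minimax limits for weighted conformal coverage beyond quantile sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely prediction sets fitted on $n$ samples can approach coverage $1-\alpha$ against binary witness functions of VC dimension $d$. Areces et al. (2024) proved a lower bound of order $\sqrt{\alpha(1-\alpha)d/n}$ for thresholds of a score and asked whether thresholds remain optimal within larger families. We answer this for every family of score sets: either a lower bound of order $\sqrt{d/n}$ holds or the minimax error is zero, and an explicit discrepancy decides which. For witness classes including disjoint groups, half-spaces, balls and boxes, we find the exact asymptotic constant, and show that no family of finite VC dimension improves on thresholds even in this constant. For unions of $k$ intervals and fixed $\alpha$, the minimax rate over the original distribution class is $\min\{(d/n)^{1/2},(d/n)^{1/6}/k\}$.

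**Keywords:** Conformal Prediction, Weighted Coverage, Minimax Lower Bounds, Exact Constants

## 1. Introduction

A prediction set should contain its target with a prescribed probability $1-\alpha$, both overall and on relevant subpopulations. Weighted coverage (Gibbs et al., 2023) expresses this through a class $\mathcal W$ of witness functions. The error of a fitted set $C$ is

$$\sup_{w\in\mathcal W}\mathbb E\big[w(X)\big(\mathbf 1\{Y\in C(X)\}-(1-\alpha)\big)\big].$$

Theorem 1 of Areces et al. (2024) concerns sign-valued witnesses of VC dimension $d$ and sets that threshold a non-conformity score. It bounds the minimax error below by $\frac1{96}\sqrt{\alpha(1-\alpha)d/n}$ once $n\gtrsim d/(\alpha(1-\alpha))$. They extend the bound, with a smaller constant, to a single interval of scores, and leave larger families open.

We strengthen this theorem in three ways.

1. We characterize all families of score sets for which a $\sqrt{d/n}$ lower bound holds (Theorem 1), and attain that rate for every VC witness class (Theorem 2).
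2. We replace $\sqrt d/96$ asymptotically by a Gaussian width $\Gamma(\mathcal W)\ge\sqrt{2d/\pi}$, which is exact for the usual witness classes (Theorem 3).
3. For fixed $\alpha$, we show that thresholds are rate optimal among unions of $k$ intervals exactly when $k\lesssim(n/d)^{1/3}$, and determine the rate beyond that point (Theorem 4).

### 1.1. Organization

Section 2 reviews earlier work, fixes definitions and treats general families. Section 3 treats unions of intervals, and Section 4 discusses what remains open. Appendices A and B prove the lower bounds, and Appendices C and D prove the upper bounds.

## 2. General families of prediction sets

### 2.1. Overview

The upper bound of Areces et al. (2024) analyzes quantile regression over a $d$-dimensional linear space of witnesses. Duchi (2025) and Bairaktari et al. (2025) sharpen and extend that analysis. These guarantees depend on linear dimension, whereas even the indicators of half-lines span an infinite-dimensional space.

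The closest lower bounds beyond a single interval are those of Liang et al. (2026). They treat unions of $k$ intervals under unweighted training-conditional coverage, and match their online bounds up to logarithms for constant $k$. The lower bound in our Theorem 4(ii) is a weighted counterpart of theirs. Ohn (2026) develops minimax theory for conditional coverage under smoothness, and observes that a fine union of boxes can cover accurately without using data. Our Theorem 1 shows that this kind of equidistribution is the only way for a fixed family to escape the $\sqrt{d/n}$ rate.

Our upper bounds borrow two devices. One is the smoothed, category-wise conformal predictor (Vovk et al., 2005). The other is to isolate observed covariate values and use one random seed on each remaining cell of a partition, as Noarov and Roth (2026) do to derandomize multicalibration.

### 2.2. Formal problem definitions

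Write $\tau=1-\alpha$ and $\beta=\alpha(1-\alpha)$. The letters $c,C$ now denote positive numerical constants, and $|A|$ is Lebesgue measure.

We observe $n$ i.i.d. pairs $(X_i,S_i)$, where $X_i$ lies in a standard Borel space $\mathcal X$ and $S_i=s(X_i,Y_i)\in[0,1]$. The class $\mathcal W$ consists of measurable maps $\mathcal X\to\{-1,1\}$ and has VC dimension $1\le d<\infty$. For measurability, we assume its members are pointwise limits from a countable subclass.

Let $\mathcal A$ be a nonempty family of Borel subsets of $[0,1]$. A *rule* uses the sample and a random seed to choose, jointly measurably, a set $\hat A(x)\in\mathcal A$ for each $x$. It predicts $\{y:s(x,y)\in\hat A(x)\}$. With the sample and seed held fixed, put

$$\xi(x)=P(S\in\hat A(x)\mid X=x)-\tau,\qquad D(\hat A)=\sup_{w\in\mathcal W}\int w\,\xi\,dP_X .$$

The minimax error is

$$\mathfrak M_n(\mathcal A,\mathcal P)=\inf_{\hat A}\sup_{P\in\mathcal P}\mathbb E\,D(\hat A).$$

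We write $\mathcal T=\{[0,q]:0\le q\le1\}$ for thresholds and $\mathcal I_k$ for unions of at most $k$ intervals. We use three nested distribution classes:

- $\mathcal P_0$: every conditional law of $S$ given $X=x$ is atomless.
- $\mathcal P_b$: these laws have continuous densities with values in $[\frac12,\frac32]$.
- $\mathcal P_\downarrow$: in addition, the densities are non-increasing.

Theorem 1 of Areces et al. bounds $\mathfrak M_n(\mathcal T,\mathcal P_\downarrow)$, since their perfectability condition says that thresholds are highest-density sets. On $\mathcal P_b$ a seed can be extracted from the data, because the sum modulo one of $t$ held-out scores has density within $2^{-t}$ of $1$.

### 2.3. Minimax lower bound for arbitrary families

A set is insensitive to the score distribution if it occupies about a fraction $\tau$ of every interval. We measure how close $\mathcal A$ comes to containing such a set by

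$$\Delta_A(t)=|A\cap[0,t]|-\tau t,\qquad \operatorname{disc}(\mathcal A)=\inf_{A\in\mathcal A}\int_0^1|\Delta_A(t)|\,dt .$$

**Theorem 1** *Let $\mathcal A$ be any family.*

*(i) For all $n\ge d$,*
$$\mathfrak M_n(\mathcal A,\mathcal P_\downarrow)\ge 10^{-3}\operatorname{disc}(\mathcal A)\sqrt{d/n}.$$

*(ii) If $\operatorname{disc}(\mathcal A)=0$, then $\mathfrak M_n(\mathcal A,\mathcal P_\downarrow)=\mathfrak M_n(\mathcal A,\mathcal P_b)=0$ for all $n$.*

**Proof** See Sections B.1 and D.1. ■

### 2.4. A corresponding upper bound for every VC class

**Theorem 2** *There is a threshold rule, not depending on $\mathcal W$, such that for all $\mathcal W$, $n\ge1$ and $P\in\mathcal P_0$,*
$$\mathbb E\,D(\hat A)\le C\sqrt{\beta d/n}.$$

**Proof** See Section D.2. ■

Thus, for fixed $\alpha$ and any fixed $\mathcal A\supseteq\mathcal T$, the minimax error is either identically zero or of order $\sqrt{d/n}$, uniformly over $\mathcal W$ and $n\ge d$.

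### 2.5. The exact constant

Equal rates leave open whether richer sets gain a constant factor. For independent standard normals $Z_i$, define

$$\Gamma(\mathcal W)=\sup\ \mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^r\sqrt{p_i}\,w(x_i)Z_i ,$$

where the outer supremum is over $r$, points $x_1,\dots,x_r$ and probability vectors $p$. Shattering and Lemma 8(a) below give $\sqrt{2d/\pi}\le\Gamma(\mathcal W)\le C\sqrt d$.

We need three definitions.

- $\mathcal W$ is *spanning* if $\mathcal W=-\mathcal W$ and the vectors $(w(x_1),\dots,w(x_r))$ span $\mathbb R^r$ whenever each pair of the $x_i$ is distinguished by some witness. Examples are all sign patterns on $d$ groups partitioning $\mathcal X$, and the functions $\pm(2\mathbf 1_G-1)$ with $G$ ranging over half-spaces, balls or boxes.
- $\mathcal A$ is *totally bounded* if it is so in the pseudometric $|A\triangle A'|$. This includes every family of finite VC dimension.
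- A sequence of rules is *length consistent* if, for each $P\in\mathcal P_\downarrow$ with finitely supported $P_X$ and each support point $x$, the length $|\hat A_n(x)|$ converges in probability to the conditional $\tau$-quantile. That quantile is the smallest length with conditional coverage $\tau$.

**Theorem 3** *Fix $\alpha$ and $\mathcal W$.*

*(i) $\limsup_n\sqrt n\,\mathfrak M_n(\mathcal T,\mathcal P_0)\le\sqrt\beta\,\Gamma(\mathcal W)$.*

*(ii) Let $\mathcal W$ be spanning. Suppose the rules $\hat A_n$ take values in a fixed totally bounded family, or are length consistent with arbitrary Borel values. Then*
$$\liminf_n\ \sqrt n\sup_{P\in\mathcal P_\downarrow}\mathbb E\,D(\hat A_n)\ge\sqrt\beta\,\Gamma(\mathcal W).$$
*Without the spanning assumption, this holds with $\sqrt{2d/\pi}$ in place of $\Gamma(\mathcal W)$.*

*Consequently, for spanning $\mathcal W$, totally bounded $\mathcal A\supseteq\mathcal T$ and $\mathcal P_\downarrow\subseteq\mathcal P\subseteq\mathcal P_0$,*
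$$\lim_{n\to\infty}\sqrt n\,\mathfrak M_n(\mathcal A,\mathcal P)=\sqrt{\alpha(1-\alpha)}\;\Gamma(\mathcal W).$$

**Proof** See Sections B.2 and D.3. ■

For $d$ disjoint groups, the minimax error is therefore $(1+o(1))\sqrt{2\alpha(1-\alpha)d/(\pi n)}$. This value is the same for thresholds, intervals and unions of any fixed number of intervals.

## 3. Unions of intervals

### 3.1. Overview

Each $\mathcal I_k$ is totally bounded, but their union has discrepancy zero. There must therefore be a transition when $k$ grows with $n$, and its location depends on the distribution class.

For monotone densities, a rule can use the data to locate the steep parts of the density and place more intervals there. This resembles adaptive stratification for integrating monotone functions (Novak, 1992), except that we have samples from the density rather than its values.

### 3.2. Minimax rates for unions of intervals

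**Theorem 4** *Let $k\ge1$ and $n\ge d$.*

*(i) With $r_{n,d,k}=\min\{(d/n)^{1/2},\,(d/n)^{1/6}/k\}$,*
$$c\,\beta\,r_{n,d,k}\le\mathfrak M_n(\mathcal I_k,\mathcal P_\downarrow)\le C\,r_{n,d,k}.$$

*(ii) Without monotonicity,*
$$c\min\Big\{\sqrt{\frac{\beta d}{n}},\ \frac{\beta}{\sqrt{k\log(1/\beta)}}\Big\}\le\mathfrak M_n(\mathcal I_k,\mathcal P_b)\le C\min\Big\{\sqrt{\frac{\beta d}{n}},\ \frac{\beta}{\sqrt k}\Big\}.$$

**Proof** See Sections B.3, B.4 and D.4. ■

For fixed $\alpha$, both parts are sharp in $n$, $d$ and $k$ simultaneously. The transition is at $k\asymp(n/d)^{1/3}$ for $\mathcal P_\downarrow$ and at $k\asymp n/d$ for $\mathcal P_b$.

## 4. Discussion

Among fixed families, a better rate than thresholds requires sets so evenly spread that their coverage hardly depends on the distribution. For spanning witnesses, even a better constant requires giving up both total boundedness and length consistency.

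Three questions remain. For non-spanning witness classes, we locate the asymptotic constant only between $\sqrt{2\beta d/\pi}$ and $\sqrt\beta\,\Gamma(\mathcal W)$. Theorem 4 does not fully determine the dependence on $\alpha$. Finally, our threshold rules return a null or full set at rarely observed covariates. They establish the minimax value, but attaining it with small sets for general VC witnesses is a separate problem.

## Appendix A. Overview of lower bound techniques

Following Areces et al., we support $X$ on a shattered set. We then show that the posterior leaves the coverage of every admissible set uncertain. In Appendices A and B, let $m=10n/d$.

**Lemma 5** *Let $g:[0,1]\to[\frac45,\frac65]$ be a random piecewise continuous function. Given $g$, let $\mathcal N$ be a Poisson process with intensity $mg$. Suppose that on an event of probability at least $1/2$ determined by $\mathcal N$,*
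$$\mathbb E\Big[\,\Big|\int(\mathbf 1_A-\tau)g\Big|\ \Big|\ \mathcal N\Big]\ge\delta\quad\text{for all }A\in\mathcal A .$$
*Then $\mathfrak M_n(\mathcal A,\mathcal P_b)\ge\delta/5$. If $g$ is always non-increasing, the same holds for $\mathcal P_\downarrow$.*

**Proof** Take shattered points $x_1,\dots,x_d$ and independent copies $(g_i,\mathcal N_i)$. Let $P$ have density $g_i(s)/G$ at $(x_i,s)$, where $G=\sum_i\int g_i\in[4d/5,6d/5]$.

The conditional densities lie in $[\frac23,\frac32]$, and $P$ is a total variation limit of members of the relevant class. The risk of a fixed rule is continuous in total variation, so its risk at $P$ is at most its worst-case risk. By shattering,
$$D(\hat A)=\frac1G\sum_{i=1}^d\Big|\int(\mathbf 1_{\hat A(x_i)}-\tau)g_i\Big|.$$

Given the $g_i$, the total number $T$ of points is Poisson with mean at least $8n$. Chebyshev's inequality gives $\mathbb P(T<n)\le8/49<1/4$. When $T\ge n$, give the rule $n$ of the points, sampled without replacement. Given $T$ and the $g_i$, these are i.i.d. from $P$.

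The posterior of $g_i$, given all processes and seeds, depends only on $\mathcal N_i$. The worst-case risk is therefore at least
$$\mathbb E\big[D\,\mathbf 1\{T\ge n\}\big]\ge\frac5{6d}\cdot d\delta\Big(\frac12-\frac14\Big)\ge\frac\delta5.\qquad■$$

For an integrable variable $Y$, write $\operatorname{dev}(Y)=\inf_y\mathbb E|Y-y|$.

**Lemma 6** *(a) If $Y_1,\dots,Y_J$ are independent and at least $L$ of them have $\operatorname{dev}(Y_j)\ge\delta$, then $\operatorname{dev}(\sum_jY_j)\ge c\delta\sqrt L$.*

*(b) Suppose a parameter $\theta$ determines $g$ on an interval $I$, and $m\int_I(g_\theta-g_{\theta'})^2\le\eta^2$ for all $\theta,\theta'$. Then the corresponding laws of $\mathcal N|_I$ are within total variation distance $\eta$. The expected total variation distance between the prior of $\theta$ and its posterior given $\mathcal N|_I$ is also at most $\eta$.*

**Proof** (a) Let $V_j=Y_j-Y_j'$, with independent copies $Y_j'$. The triangle, Khintchine and Jensen inequalities give
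$$2\operatorname{dev}\Big(\sum_jY_j\Big)\ge\mathbb E\Big|\sum_jV_j\Big|\ge c\,\mathbb E\|V\|_2\ge c\Big(\sum_j(\mathbb E|V_j|)^2\Big)^{1/2}.$$
Now use $\mathbb E|V_j|\ge\operatorname{dev}(Y_j)$.

(b) The Hellinger affinity is $\rho=\exp\{-\frac m2\int_I(\sqrt{g_\theta}-\sqrt{g_{\theta'}})^2\}$, so $\mathrm{TV}^2\le1-\rho^2\le\eta^2$. The expected distance from posterior to prior equals the distance between the joint law and the product of its marginals. By convexity this is at most $\eta$. ■

## Appendix B. Deferred proofs of the lower bounds

### B.1. Proof of Theorem 1(i)

Let $\epsilon=1/(10\sqrt m)$ and $g(s)=1+\epsilon\mathbf 1\{s<\theta\}$. Take $\theta=0$ with probability $1/2$, and otherwise take $\theta$ uniform on $[0,1]$. Under this prior,
$$\mathbb E\Big|\int(\mathbf 1_A-\tau)g\Big|=\frac12|\Delta_A(1)|+\frac12\int_0^1|\Delta_A(1)+\epsilon\Delta_A(t)|\,dt\ge\frac\epsilon2\operatorname{disc}(\mathcal A).$$

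The likelihood ratio of $\theta=t$ to $\theta=0$ is $L_t=(1+\epsilon)^{\mathcal N[0,t]}e^{-m\epsilon t}$. Under $\theta=0$ it is a martingale with $\mathbb E(L_1-1)^2=e^{1/100}-1$. By Doob's inequality, the event $\sup_t|L_t-1|\le1/2$ has probability at least $0.95$ under $\theta=0$. By Lemma 6(b), it has probability at least $0.85$ under every $\theta$.

On this event the posterior is at least one third of the prior. Lemma 5 applies with $\delta=\epsilon\operatorname{disc}(\mathcal A)/6$, and $300\sqrt{10}<1000$ gives the stated constant. ■

### B.2. Proof of Theorem 3(ii)

We use two results from van der Vaart (1998, Theorem 10.1 and Lemma 8.5).

- *Bernstein–von Mises theorem.* Suppose a parametric model is differentiable in quadratic mean at $\theta_0$ with nonsingular information $I_{\theta_0}$. Suppose there are uniformly consistent tests against the complement of each neighborhood of $\theta_0$, and the prior has a continuous positive density near $\theta_0$. Then, under $\theta_0$, the posterior of $\sqrt n\,\theta$ is within $o_P(1)$ in total variation of a Gaussian with covariance $I_{\theta_0}^{-1}$.
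- *Anderson's lemma.* For a centered Gaussian $Z$ and a nonnegative $\ell$ with symmetric convex sublevel sets, $\mathbb E\ell(Z+b)\ge\mathbb E\ell(Z)$ for all $b$.

Merging indistinguishable points does not change the expectation defining $\Gamma$. So fix pairwise distinguished $x_1,\dots,x_r$ with masses $p_i>0$. By the spanning assumption,
$$\|u\|=\max_{w}\sum_i\sqrt{p_i}\,w(x_i)u_i$$
is a norm. It suffices to prove the lower bound $\sqrt\beta\,\mathbb E\|Z\|$. For arbitrary $\mathcal W$, we use $d$ shattered points with equal masses. These also give a norm, with $\mathbb E\|Z\|=\sqrt{2d/\pi}$.

**The submodel.** Fix $0<\epsilon<\beta/4$. Let $F_0$ have density $f_0(s)=5/4-s/2$, and let $1,e_1,e_2,\dots$ be its orthonormal polynomials. Put $e=(e_1,\dots,e_K)$ and $a(A)=\int_Ae\,dF_0$.

Orthogonal expansions converge uniformly on totally bounded subsets of $L^2(F_0)$. We can therefore choose $K$ so that
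$$\|a(A)\|_2^2\ge F_0(A)(1-F_0(A))-\epsilon\tag{1}$$
for all $A$ in the given family. In the length-consistent case, choose $K$ so that (1) holds on $\mathcal T$.

For $\theta=(\theta_1,\dots,\theta_r)\in(\mathbb R^K)^r$, let $P_\theta(X=x_i)=p_i$ and
$$f_\theta(s\mid x_i)=f_0(s)\big(1+p_i^{-1/2}\langle\theta_i,e(s)\rangle\big).$$
Give $\theta$ the uniform prior on a ball about zero on which $|f_\theta/f_0-1|\le\epsilon$ and $\partial_sf_\theta\le-1/4$. These distributions lie in $\mathcal P_\downarrow$.

The model is smooth. Its information is block diagonal with blocks $\int ee^\top f_0^2/f_\theta(\cdot\mid x_i)$, so it is nonsingular and $I_\theta^{-1}\succeq(1-\epsilon)I$. The required tests exist because $\theta_i$ is the mean of the bounded statistic $p_i^{-1/2}\mathbf 1\{X=x_i\}e(S)$.

With $A_i=\hat A_n(x_i)$, the loss is $D=\|u\|$, where
$$u_i=\sqrt{p_i}\,\xi(x_i)=\sqrt{p_i}\,(F_0(A_i)-\tau)+\langle\theta_i,a(A_i)\rangle.\tag{2}$$

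**The selected sets are sensitive to $\theta$.** Pass to a subsequence attaining the limit inferior of $\sqrt n$ times the Bayes risk. We may assume this limit is finite. Since $\|\cdot\|$ is a norm, every $\xi(x_i)$ tends to zero in probability. Hence $|F_0(A_i)-\tau|\le2\epsilon$ with probability tending to one. In the totally bounded case, (1) shows that
$$E_n=\Big\{\min_i\|a(A_i)\|_2^2\ge\beta-4\epsilon\Big\}$$
has probability tending to one.

In the length-consistent case, let $f=f_\theta(\cdot\mid x_i)$ have $\tau$-quantile $q$. Then
$$\int_{A_i\triangle[0,q]}|f-f(q)|=-\xi(x_i)-f(q)(q-|A_i|)\to0$$
in probability. The slope bound gives $|A_i\triangle[0,q]|\to0$ in probability. Applying (1) to $[0,q]$ again gives $\mathbb P(E_n)\to1$.

**The posterior risk.** The data and seed determine $E_n$ and the $A_i$. On $E_n$, under the Gaussian approximation to the posterior, (2) makes $\sqrt n\,u$ Gaussian with covariance at least $\sigma^2I$, where $\sigma^2=(1-\epsilon)(\beta-4\epsilon)$. Such a vector is $\sigma Z$ plus an independent vector.

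By Anderson's lemma, the posterior expectation of $\sqrt n\|u\|\wedge T$ is at least $\mathbb E[\sigma\|Z\|\wedge T]-o_P(1)$ for each fixed $T$. Average over the data, seed and prior using bounded convergence. Then let $T\to\infty$ and $\epsilon\to0$. ■

### B.3. Proof of the lower bound in Theorem 4(i)

Divide $[0,1]$ into $J=\lceil4m^{1/3}\rceil$ equal cells $I_j$. Draw $\theta_j$ independently and uniformly from $I_j$, and let
$$g(s)=1+\frac1{5J}\sum_{j=1}^J\mathbf 1\{s<\theta_j\}.$$
This function is non-increasing, and
$$\int(\mathbf 1_A-\tau)g=\Delta_A(1)+\frac1{5J}\sum_j\Delta_A(\theta_j).\tag{3}$$

On $I_j$, the function $g$ depends only on $\theta_j$, so the posterior is a product. Lemma 6(b) applies on each cell with $\eta^2=m/(25J^3)\le40^{-2}$. Call a cell *good* if its posterior is within total variation distance $1/4$ of its prior. By two applications of Markov's inequality, at least $3J/4$ cells are good with probability at least $1/2$.

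Work on this event and fix any $A\in\mathcal I_k$. At most $J/4$ cells contain more than $8k/J$ endpoints of $A$ in their interiors. So on at least $J/2$ good cells, $\Delta_A$ has at most $r=1+8k/J$ linear pieces.

Each slope has absolute value at least $\beta$. On these cells the prior density of $\Delta_A(\theta_j)$ is therefore at most $Jr/\beta$. Any interval of radius $\beta/(8Jr)$ has prior probability at most $1/4$, hence posterior probability at most $1/2$. Under the posterior,
$$\operatorname{dev}(\Delta_A(\theta_j))\ge\frac{\beta}{16Jr}.$$

By (3) and Lemma 6(a), Lemma 5 applies with
$$\delta=\frac{c\beta}{\sqrt J\,(J+8k)}.$$
Since $J\asymp(n/d)^{1/3}$, the claim follows. ■

### B.4. Proof of the lower bound in Theorem 4(ii)

Set
$$\mu=\min(\alpha,\tau),\qquad J=\lceil8k/\mu\rceil,\qquad\lambda=m/J,\qquad a=100\big(\lambda+\log(1/\beta)\big).$$
Let $g=1+\theta_j$ on the $j$th of $J$ equal cells. The $\theta_j$ are independent, with density proportional to $e^{-a\theta^2}$ on $[-\frac15,\frac15]$.

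Call a cell *good* if its count $N_j$ is at most $a/5$. We have
$$\mathbb P(N_j>a/5)\le e^{-a/5}\,\mathbb Ee^{N_j}\le\beta^{20}\le\mu/16.$$
So with probability at least $1/2$, all but at most $\mu J/8$ cells are good.

The posterior is a product. On a good cell its log density is, up to a constant, $\ell(\theta)=-a\theta^2+N_j\log(1+\theta)-\lambda\theta$. Here $|\ell'(0)|\le a/5$ and $2a\le-\ell''\le3a$, so the mode lies in $[-\frac1{10},\frac1{10}]$. Since $a\ge100$, the maximum $p^*$ of the posterior density satisfies
$$1\ge p^*\int_{|t|\le a^{-1/2}}e^{-3at^2/2}\,dt\ge p^*a^{-1/2}.$$
Hence $\operatorname{dev}(\theta_j)\ge1/(4\sqrt a)$ under the posterior.

Given $A\in\mathcal I_k$, let $B=A^c$ if $\alpha\le1/2$ and $B=A$ otherwise. Then $\mathbf 1_A-\tau=\pm(\mathbf 1_B-\mu)$.

- If $|B|\le\mu/2$, then $\int(\mathbf 1_B-\mu)g\le-\mu/5$ for every $g$.
- Otherwise $B$ contains, up to null sets, at least $\mu J/2-2k\ge\mu J/4$ whole cells, of which at least $\mu J/8$ are good. For each of them, the coefficient of $\theta_j$ in $\int(\mathbf 1_B-\mu)g$ is at least $1/(2J)$, and we apply Lemma 6(a).

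In both cases the hypothesis of Lemma 5 holds with $\delta=c\sqrt{\mu/(Ja)}$. The claim follows from $\mu\asymp\beta$ and $Ja\le C\big(n/d+k\log(1/\beta)/\mu\big)$. ■

## Appendix C. Overview of upper bound techniques

### C.1. A data-dependent partition

Identify $\mathcal X$ with a Borel subset of $[0,1)$. Take the coarsest dyadic grid that separates the distinct observed covariates. The *cells* are the observed singletons, together with the grid intervals with observed points removed.

A cell $B$ has mass $\pi_B=P_X(B)$ and sample count $N_B$. For a point $x$, write $p_x=P_X(\{x\})$ and let $N_x$ be its count. Put
$$Q=\sum_B\frac{\pi_B^2}{N_B+1}.$$

**Lemma 7** *We have*
$$\mathbb E\sum_{B:N_B=0}\pi_B^2\le\sum_xp_x^2\,\mathbb P(N_x=0)+\frac6{(n+1)(n+2)},\qquad\mathbb EQ\le\frac3n .$$

**Proof** The first left side is the probability that two fresh points fall in the same unobserved cell. The case where they coincide contributes the sum on the right.

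Among $n+2$ i.i.d. points, call a pair *close* if its points are distinct and share an unobserved cell of the partition built from the other $n$. Each value in a close pair occurs only once. A close pair is first separated at a strictly finer dyadic level than any two distinct values among the other points. Consequently, two close pairs cannot be disjoint.

Nor can $\{i,j_1\},\{i,j_2\},\{i,j_3\}$ all be close. If $\{i,j_1\}$ is separated earliest, then $j_2$ and $j_3$ are separated no earlier, which contradicts the closeness of $\{i,j_1\}$. Thus there are at most three close pairs. By exchangeability, a given pair is close with probability at most $3/\binom{n+2}2$.

The bound on $Q$ follows from $\mathbb E[p_x^2/(N_x+1)]\le p_x/(n+1)$. ■

For the analysis, draw independent representatives $x_B\sim P_X(\cdot\mid B)$. An observed singleton represents itself, and unobserved cells of mass zero are omitted. Jensen's inequality gives
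$$\mathbb E\,D(\hat A)\le\mathbb E\,\Phi\big((\pi_B\,\xi(x_B))_B\big),\qquad\Phi(u)=\sup_{w\in\mathcal W}\sum_Bw(x_B)u_B .\tag{4}$$
The function $\Phi$ is convex and subadditive.

### C.2. Maximal inequalities

We use two facts from van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8).

- In $L^2$ of any probability measure, $\mathcal W$ has an $\eta$-net of size at most $H=(C/\eta)^{2d}$ for $0<\eta\le 2$.
- For a separable process with sub-Gaussian increments, the expected largest increment over distance $\delta$ is at most $C\int_0^\delta\sqrt{\log\mathsf N(t)}\,dt$, where $\mathsf N$ is the packing number.

In the next lemma the points defining $\Phi$ are fixed, and products of vectors are coordinatewise.

**Lemma 8** *(a) If $\zeta$ has independent centered coordinates, then $\mathbb E\Phi(\zeta)\le C\sqrt{d\,\mathbb E\|\zeta\|_2^2}$.*

*Now let $a$ be deterministic, and let $\chi$ be centered with independent blocks. Suppose each block is either one standard normal or at most $M$ coordinates bounded by $1$.*

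*(b) For $\eta\in(0,1)$ there is a map $w\mapsto\bar w\in\mathcal W$ with at most $H$ values, chosen without reference to the law of $\chi$, such that*
$$\mathbb E\sup_w\sum_i(w-\bar w)(x_i)a_i\chi_i\le C\sqrt{Md\eta}\,\|a\|_2 .$$

*(c) Let $\tilde\chi$ be centered Gaussian with the covariance of $\chi$, and let $a_*$ be the largest $|a_i|$ over the bounded coordinates. For every $\epsilon>0$,*
$$\mathbb E\Phi(a\chi)\le\mathbb E\Phi(a\tilde\chi)+\epsilon\|a\|_2+C_{\epsilon,M,d}\,a_* .$$

**Proof** (a) Symmetrize, condition on $\zeta$, and apply the two facts with weights proportional to $\zeta_i^2$.

(b) Hoeffding's lemma gives $\mathbb Ee^{\langle t,\chi\rangle}\le e^{M\|t\|_2^2/2}$. Project onto an $\eta$-net for the weights $a_i^2/\|a\|_2^2$, and use $\int_0^\eta\sqrt{\log(C/t)}\,dt\le C\sqrt\eta$. The same bound holds for $\tilde\chi$.

(c) Choose $\eta$ so that passing to this net, for both vectors, costs at most $\epsilon\|a\|_2/2$. Replace the maximum over the net by $t\log\sum\exp(\cdot/t)$ with $t=\epsilon\|a\|_2/(2\log H)$. This costs at most another $\epsilon\|a\|_2/2$.

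The third derivative of this function in direction $y$ is bounded by $C\|y\|_\infty^3/t^2$. Following Lindeberg, replace the bounded blocks by their Gaussian versions one at a time. The first two moments agree, so the total error is at most
$$CM^2t^{-2}\sum_{i\text{ bounded}}|a_i|^3\le C_{\epsilon,M,d}\,a_*.\qquad■$$

### C.3. From marginal to weighted coverage

A *local rule* maps $N\ge0$ draws from a law $F$ on $[0,1]$, and a seed, to a set $A$.

**Lemma 9** *Let $\gamma\in[0,1]$. Suppose that, for all $N$ and every conditional score law $F$ of $P$, a local rule satisfies*
$$\mathbb EF(A)=\tau,\qquad\operatorname{Var}F(A)\le\sigma^2(N+1)^{-\gamma}.$$
*Running it on each cell, with independent seeds, gives $\mathbb E\,D(\hat A)\le C\sigma(d/n)^{\gamma/2}$.*

**Proof** Condition on the covariates and representatives. The $\xi(x_B)$ are then independent and centered, with variances at most $\sigma^2(N_B+1)^{-\gamma}$.

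Put $t_B=d\pi_B/(N_B+1)$. In (4), use the triangle inequality on cells with $\pi_B>1/d$ and Lemma 8(a) on the rest. The conditional expectation is at most
$$\sigma\sum_B\pi_Bt_B^{\gamma/2}+C\sigma\Big(\sum_B\pi_Bt_B^\gamma\Big)^{1/2}\le C\sigma(dQ)^{\gamma/2}.$$
Conclude with Lemma 7 and Jensen's inequality. ■

## Appendix D. Deferred proofs of the upper bounds

### D.1. Proof of Theorem 1(ii)

Choose $A_i\in\mathcal A$ with $\Delta_{A_i}\to0$ in $L^1$. These functions are 1-Lipschitz, so the convergence is uniform. Since step functions are dense, $\phi_i=\mathbf 1_{A_i}-\tau$ tends weakly to zero in $L^2$.

For any $L$, we can therefore select $L$ of the $\phi_i$ with pairwise inner products at most $1/L$ in absolute value. Their Gram matrix has norm at most $2$. Output one of these $L$ sets uniformly at random. For each conditional density $f$,
$$\mathbb E\,\xi(x)^2=\frac1L\sum_i\langle\phi_i,f\rangle^2\le\frac{2\|f\|_2^2}L .$$
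Hence $\mathbb ED\le3/\sqrt L$, and $L$ is arbitrary. The minimax error is nonnegative because $D\ge0$ when $P_X$ is supported on a shattered set. ■

### D.2. Proof of Theorem 2

Given $N$ scores, set $S_{(0)}=0$ and $S_{(N+1)}=1$. Round $(N+1)\tau$ randomly to an adjacent integer $R$, preserving its mean, and output $A=[0,S_{(R)}]$. We call this the *order statistic rule*.

Random rounding minimizes variance among integer variables with a given mean. Comparison with a binomial therefore gives $v:=\operatorname{Var}R\le\min\{1/4,(N+1)\beta\}$.

Given $R$, the coverage $F(A)$ is a uniform order statistic. Its mean is $R/(N+1)$ and its second moment is $R(R+1)/((N+1)(N+2))$. Thus
$$\mathbb EF(A)=\tau,\qquad\operatorname{Var}F(A)=\frac{\beta+v/(N+1)}{N+2}\le\frac{2\beta}{N+1}.\tag{5}$$
Apply Lemma 9 with $\gamma=1$. ■

### D.3. Proof of Theorem 3(i)

The factor $2$ in (5) arises at small counts. We remove it by balancing the choices made at rarely observed covariates.

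**The rule.** Fix integers $K,M\ge2$ and $\eta\in(0,1)$. Draw $\sqrt\kappa$ uniformly from $[K,2K]$. A cell is *heavy* if $N_B>\kappa$, and *light* otherwise. On heavy cells, use the order statistic rule.

Let $b_B=N_B/n$ on light cells and $b_B=0$ on heavy cells, so that $\|b\|_2^2\le4K^2/n$. Take the map $w\mapsto\bar w$ of Lemma 8(b) for the weights $b$. It involves only observed points.

Classify the observed light points by their count and by the values of all the $\bar w$. There are at most $4K^22^H$ classes. Divide each class into blocks of $M$ points, with fewer than $M$ left over.

In each block, assign $[0,1]$ to a uniformly random subset whose size $R$ is the random rounding of $M\tau$. Assign $[0,0]$ to the other points. Each leftover point and each unobserved cell independently receives $[0,1]$ with probability $\tau$, and $[0,0]$ otherwise.

The error $\xi$ is now constant on each cell, with value $\xi_B$. Within a block, the $\xi_B$ are centered and exchangeable with variance $\beta$. Their covariance has eigenvalue $\operatorname{Var}(R)/M\le\beta$ on the constant vector. The other eigenvalues are equal, so by the trace they are at most $\beta M/(M-1)$.

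**Decomposition.** Condition on the covariates, $\kappa$ and the representatives.

For the order statistic rule, $\sqrt{(N+1)/\beta}\,(F(A)-\tau)$ has a law that does not depend on $F$. It converges to $N(0,1)$, and by (5) so does its second moment. It therefore converges in quadratic Wasserstein distance. Independently across heavy cells, we may couple
$$\xi_B=\sqrt{\beta/(N_B+1)}\,(Z_B+\rho_B),$$
where $Z_B$ is standard normal, $\mathbb E\rho_B=0$ and $\mathbb E\rho_B^2\le\epsilon_K^2$. Here $\epsilon_K$ depends only on $K$ and $\alpha$, and tends to zero as $K\to\infty$.

On heavy cells, let $a_B=\pi_B\sqrt{\beta/(N_B+1)}$ and $\chi_B=Z_B$. On light cells, let $a_B=\pi_B-N_B/n$, $\chi_B=\xi_B$ and $\rho_B=0$. Then
$$\Phi(\pi\xi)\le\Phi(a\chi)+\Phi(b\chi)+\Phi(a\rho).\tag{6}$$

**The last two terms.** Lemma 8(a) gives $\mathbb E\Phi(a\rho)\le C\epsilon_K\sqrt{dQ}$.

For $\Phi(b\chi)$, write $w=\bar w+(w-\bar w)$ and use Lemma 8(b) on the second part. Both $\bar w$ and $b$ are constant on a block, so each block contributes $\bar w(x_B)b_B(R-M\tau)$ to the first part. Apply Lemma 8(a) across blocks and the triangle inequality to the leftover points. This gives
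$$\mathbb E\Phi(b\chi)\le CK\sqrt{\frac dn}\Big(\sqrt{M\eta}+\frac1{\sqrt M}\Big)+\frac{C_{K,M,\eta,d}}n .$$

**The first term.** Let
$$V=\sum_{\rm heavy}\frac{\pi_B^2}{N_B+1}+\sum_{\rm light}\Big(\pi_B-\frac{N_B}n\Big)^2 .$$
The covariance of $a\chi$ is dominated by a diagonal matrix of trace at most $\beta VM/(M-1)$. Adding independent centered Gaussian noise cannot decrease the expectation of the convex function $\Phi$. Lemma 8(c) and the definition of $\Gamma$ therefore give
$$\mathbb E\Phi(a\chi)\le\Big(\Gamma(\mathcal W)\sqrt{\tfrac{\beta M}{M-1}}+\epsilon\Big)\sqrt V+C_{\epsilon,M,d}\,a_* .$$

A light cell is a union of at most two intervals, each containing at most $4K^2$ observations. By the quantile transform, its mass is at most $2(4K^2+1)$ times the largest spacing of $n$ uniform points. Hence $\mathbb Ea_*\le CK^2\log(2n)/n$, uniformly in $P$.

**Bounding $\mathbb EV$.** Consider an atom $x$ with count $N$, and let $\lambda=np_x$. We claim that
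$$\mathbb E\Big[(N-\lambda)^2\mathbf 1\{N\le\kappa\}+\frac{\lambda^2}{N+1}\mathbf 1\{N>\kappa\}\Big]\le\lambda\Big(1+\frac4K\Big).\tag{7}$$

If $\lambda<1$, the integrand is at most $(N-\lambda)^2$, which proves the claim.

If $\lambda\ge1$, put $h(t)=\mathbb P(\kappa\ge t)$. Averaging over $\kappa$ replaces the two indicators by $h(N)$ and $1-h(N)$. With $h(\lambda)$ in place of $h(N)$, the expectation would be at most $\lambda$, since both terms have mean at most $\lambda$. Moreover,
$$\|h(N)-h(\lambda)\|_{L^2}\le K^{-1}\|\sqrt N-\sqrt\lambda\|_{L^2}\le K^{-1}.$$
The binomial bounds $\mathbb E(N-\lambda)^4\le\lambda+3\lambda^2$ and $\mathbb E(N+1)^{-2}\le2/\lambda^2$ show that $(N-\lambda)^2+\lambda^2/(N+1)$ has $L^2$ norm at most $4\lambda$. Cauchy–Schwarz proves (7).

Almost surely, each observation that is not an atom of $P_X$ contributes $n^{-2}$ to $V$. Summing (7) over atoms, and using Lemma 7 for the unobserved cells, gives
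$$n^2\,\mathbb EV\le n(1+4/K)+6 .$$

**Combining the bounds.** By (4) and (6),
$$\limsup_n\sqrt n\,\mathfrak M_n(\mathcal T,\mathcal P_0)\le\sqrt{1+\tfrac4K}\Big(\Gamma(\mathcal W)\sqrt{\tfrac{\beta M}{M-1}}+\epsilon\Big)+C\sqrt d\Big(\epsilon_K+K\sqrt{M\eta}+\frac K{\sqrt M}\Big).$$
Let $\epsilon,\eta\to0$, then $M\to\infty$, then $K\to\infty$. ■

### D.4. Proof of the upper bounds in Theorem 4

Theorem 2 supplies the first term of each minimum. For the second terms, we use stratification.

Given a partition of $[0,1]$ into intervals, view each interval $I$ as a circle. Independently in each, select a uniformly rotated arc of length $\tau|I|$. The union $A$ uses at most two intervals per part and satisfies $\mathbb EF(A)=\tau$.

Write $\operatorname{osc}_If=\sup_If-\inf_If$. Since $\int_I(\mathbf 1_A-\tau)=0$ and $\int_I|\mathbf 1_A-\tau|=2\beta|I|$, we have, conditionally on the partition,
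$$\operatorname{Var}F(A)\le\beta^2\sum_I|I|^2(\operatorname{osc}_If)^2.\tag{8}$$

**Part (ii).** For $k\ge2$, use $\lfloor k/2\rfloor$ equal parts. Then (8) is at most $3\beta^2/k$, and Lemma 9 applies with $\gamma=0$. For $k=1$, the fixed set $[0,\tau]$ has $|\xi|\le\beta$.

**Part (i).** Here the partition must adapt to the density.

**Lemma 10** *From $N\ge0$ draws of a continuous non-increasing density $f:[0,1]\to[\frac12,\frac32]$, one can construct a partition into at most $64(N+1)^{1/3}$ intervals with*
$$\mathbb E\sum_I|I|^2(\operatorname{osc}_If)^2\le\frac C{N+1}.$$

**Proof** For $N=0$, use the trivial partition. Otherwise put
$$J=\lceil N^{1/3}\rceil,\qquad h_l=2^{-l}/J,\qquad b_l=\lceil2^{-l}J\rceil.$$
Let $L\le J$ be the first level with $h_L\le N^{-1/2}$.

An interval $I$ of the grid with mesh $h_l$ is *interior* if it has a left neighbor $I^-$ and a right neighbor $I^+$. For such $I$, let $\delta_I=F(I^-)-F(I^+)$. Monotonicity and telescoping give
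$$h_l\operatorname{osc}_If\le\delta_I,\qquad\sum_I\delta_I\le2h_l .$$

Let $\hat\delta_I=\delta_I+z_I$ be the empirical version, and let $Z_l=\sum_Iz_I^4$, summed over all interior intervals at level $l$. For $l<L$ we have $Nh_l\ge1$. Hence $\mathbb Ez_I^4\le C(h_l/N)^2$ and $\mathbb EZ_l\le Ch_l/N^2$.

Start with all level-zero intervals active. At each level $l<L$, bisect the active intervals that touch $0$ or $1$. Also bisect the $b_l$ active interior intervals with the largest $\hat\delta_I$, or all of them if there are fewer. The halves become active at the next level, and the other active intervals become final. At level $L$, every active interval becomes final.

At most $8b_l$ intervals are active at level $l$, because $b_0=J$ and $2(b_{l-1}+2)\le8b_l$. The number of final intervals is therefore at most $8(2J+L+1)\le64N^{1/3}$.

A final interval $I$ at level $l<L$ is interior, and $\hat\delta_I$ is at most the average of the $b_l$ selected values. By Hölder's inequality,
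$$0\le\delta_I\le\frac{2h_l}{b_l}+\Big(\frac{Z_l}{b_l}\Big)^{1/4}+|z_I| .$$
Square and sum over the at most $8b_l$ final intervals at this level. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\sum_{I\text{ final at level }l}\delta_I^2\le C\Big(\frac{h_l^2}{b_l}+\sqrt{b_l\,\mathbb EZ_l}\Big)\le\frac{C\,2^{-l/2}}N .$$
These bounds sum to at most $C/N$. Level $L$ contributes at most $h_L^2\le1/N$, because the oscillations of $f$ sum to at most $1$. ■

Now let $r=\lfloor k/(128(N+1)^{1/3})\rfloor$. If $r\ge1$, divide each interval from Lemma 10 into $r$ equal parts and select arcs. The result lies in $\mathcal I_k$. By monotonicity, the oscillations on the parts sum to the oscillation on their parent. So (8) gives
$$\operatorname{Var}F(A)\le\frac C{r^2(N+1)}\le\frac C{k^2(N+1)^{1/3}}.$$

If $r=0$, the order statistic rule satisfies the last bound by (5). Both rules have mean coverage $\tau$. Lemma 9 with $\gamma=1/3$ and $\sigma=C/k$ yields $\mathbb E\,D(\hat A)\le C(d/n)^{1/6}/k$. ■
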